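\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\lH}{\underline H}
\newcommand{\uH}{\overline H}
\newcommand{\lL}{\underline L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}

\title{A short proof of angle identification in bivariate functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kassi and Wang estimate the smoothest direction of a random surface by selecting one of four candidate angles. Their main theorem bounds the error of the selected angle by the errors of two preliminary estimators. We derive such a bound from the triangle inequality in $L^2$, applied around four fixed directions. The proof uses only second moments, and needs no expansion of the mean-squared variations. Our statement amends theirs in two places, and counterexamples show that the printed inequality is false if either amendment is omitted. The amended theorem is proved in a stronger form and under weaker assumptions.

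\medskip
\noindent\textbf{Keywords:} Anisotropy; directional regularity; multivariate functional data; structural adaptation.
\end{abstract}

\section{Introduction}

In bivariate functional data analysis, each observation is a surface, recorded with noise at finitely many points of $\cT=(0,1)^2$. The usual model is
\begin{equation*}
Y_m^{(j)}=X^{(j)}(\bt_m)+\varepsilon_m^{(j)},\qquad 1\le m\le M_0,\quad 1\le j\le N,
\end{equation*}
with independent copies $X^{(j)}$ of a process $X$, and centered errors of variance $\sigma^2$. If $X$ is smoother in one direction than in the others, a smoother aligned with that direction converges faster. One therefore wants to estimate its angle $\alpha$.

\citet{KW} do so in two steps. They first estimate a number $g$ which determines $\alpha$ up to four possibilities, and then keep the candidate with the largest estimated regularity. Their Theorem~3.1 says that the result is accurate whenever $g$ and the regularities are accurately estimated. The difficulty is that the regularity is discontinuous at $\alpha$: an estimated candidate, however good, typically points in a rough direction.

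The way around this can be stated briefly. Let $\lH<\uH$ be the two regularities. An increment of length $\delta$ in the smooth direction has an $L^2$ norm of order $\delta^{\uH}$. Rotating it by an angle $\rho$ changes this norm by $O((\delta\rho)^{\lH})$. Hence the rotation goes unnoticed at spacing $\delta$ if $\rho$ is a small multiple of $\delta^{(\uH-\lH)/\lH}$.

This paper gives (i) a direct proof that the smooth direction is unique (Section~\ref{sec:reg}); (ii) a short deterministic proof of the identification theorem (Section~\ref{sec:ident}); (iii) a comparison with the printed statement, which cannot be proved as it stands (Section~\ref{sec:corr}). Parts (i) and (ii) make up the whole proof. The appendix serves only to verify the counterexamples in (iii).

\subsection{Related work}

The estimator and the form of the bound are due to \citet{KW}. So is the idea that the regularity measured at a positive spacing is stable under small rotations; see their Proposition~2 and Section~6.2. They prepare their theorem with a two-term expansion of the mean-squared variation in an arbitrary direction, a bias rate for the equation defining $g$, and a modulus of continuity for the regularity proxy. We use none of these. Their detailed proofs are in a supplement that we were unable to consult, so our comparison rests on their main text. We know of no other proof.

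For fields with stationary increments, it is classical that at most one direction in the plane has an exceptional regularity \citep{DH,BE}. Our Lemma~\ref{lem:unique} combines the two-segment argument familiar from that setting with the usual Baire argument for uniform boundedness. Log-ratio estimators of regularity for functional data are studied in \citet{GKP} and \citet{KKP}.

\section{Directional regularity}\label{sec:reg}

\subsection{Setting and definition}

Let $\bu(\beta)=(\cos\beta,\sin\beta)^\top$. For a second-order process $X$ on $\cT$, set
\begin{equation*}
\theta_\beta(\bt,\delta)=\EE\Big[\big\{X\big(\bt+\tfrac\delta2\bu(\beta)\big)-X\big(\bt-\tfrac\delta2\bu(\beta)\big)\big\}^2\Big].
\end{equation*}

\begin{definition}\label{def:reg}
The process $X$ has regularity $H_\beta\in(0,1)$ along $\bu(\beta)$ if the limit
$L_\beta(\bt)=\lim_{\delta\to0}\delta^{-2H_\beta}\theta_\beta(\bt,\delta)$
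exists and is finite for every $\bt\in\cT$, and is positive on a dense set.
\end{definition}

Positivity is what makes the exponent well defined. As in the theorem of Kassi and Wang, the exponent does not vary with $\bt$. We make two assumptions.

\begin{enumerate}
\item[(A1)] $X$ has a regularity along every direction, and $H_\beta$ takes exactly two values $\lH<\uH$.
\item[(A2)] There are $a,r>0$ such that $\EE|X(\bt)-X(\bt')|^2\le a\|\bt-\bt'\|^{2\lH}$ whenever $\|\bt-\bt'\|<r$.
\end{enumerate}

The first is part of their assumption H1, and the second is the case $p=1$ of their moment assumption H3. Throughout, $d=\uH-\lH$.

\begin{lemma}\label{lem:unique}
Under (A1) and (A2), exactly one $\alpha\in[0,\pi)$ satisfies $H_\alpha=\uH$.
\end{lemma}

\begin{proof}
Suppose there are two such angles, $\alpha$ and $\alpha'$. The sets
\begin{equation*}
F_m=\big\{\bt\in[\tfrac14,\tfrac34]^2:\ \theta_\alpha(\bt,\delta)+\theta_{\alpha'}(\bt,\delta)\le m\delta^{2\uH}\text{ for all }0<\delta\le1/m\big\},\qquad m=3,4,\dots,
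\end{equation*}
are closed by (A2), and cover the square by Definition~\ref{def:reg}. By Baire's theorem, one of them contains an open disc $D$. Take $\beta$ with $H_\beta=\lH$, and $\bt\in D$ with $L_\beta(\bt)>0$. For small $\delta$, the points $\bt\pm\frac\delta2\bu(\beta)$ are joined within $D$ by two segments of length $O(\delta)$, parallel to $\bu(\alpha)$ and $\bu(\alpha')$. Their midpoints lie in $F_m$, so the triangle inequality gives $\theta_\beta(\bt,\delta)=O(\delta^{2\uH})$. This contradicts $L_\beta(\bt)>0$.
\end{proof}

\subsection{Example}\label{sec:example}

The following variant of an example of Kassi and Wang will supply the counterexamples. Fix $\alpha=\pi/5$, $\bv=\bu(\alpha+\pi/2)$ and $0<\zeta\le1/8$. Let $B_1,B_2,B_3$ be independent fractional Brownian motions on $\mathbb R$, with Hurst indices $1/2$, $(1+\zeta)/2$ and $3/4$, and set
\begin{equation*}
X(\bt)=B_1(\bt^\top\bv)+B_2(\bt^\top\bv)+B_3(\bt^\top\bu(\alpha)).
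\end{equation*}
Then
\begin{equation}\label{eq:example}
\theta_\beta(\bt,\delta)=\delta x+(\delta x)^{1+\zeta}+(\delta y)^{3/2},\qquad x=|\sin(\beta-\alpha)|,\quad y=|\cos(\beta-\alpha)|.
\end{equation}
Thus (A1) and (A2) hold with $\lH=1/2$ and $\uH=3/4$, and the convergence in Definition~\ref{def:reg} has rate $O(\delta^\zeta)$. Since $X$ is Gaussian, it also satisfies all the moment bounds in H3.

\section{Methodology}

\subsection{Estimating equations}

We recall the construction of \citet{KW}. Let $\widetilde\cT\subset\cT$ be a finite grid, and let $\theta_\beta(\delta)$ and $L_\beta$ be the averages of $\theta_\beta(\bt,\delta)$ and $L_\beta(\bt)$ over it. The proxy for $H_\beta$ at spacing $\delta$ is
\begin{equation}\label{eq:proxy}
H_\beta(\delta)=\log_2\sqrt{\theta_\beta(2\delta)/\theta_\beta(\delta)}.
\end{equation}
With $\widetilde X^{(j)}$ the nearest-neighbor interpolant of the $j$th observed surface, put
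\begin{equation*}
\widehat\theta_\beta(\delta)=\frac1{N\,\#\widetilde\cT}\sum_{j=1}^N\sum_{\bt\in\widetilde\cT}\big\{\widetilde X^{(j)}\big(\bt+\tfrac\delta2\bu(\beta)\big)-\widetilde X^{(j)}\big(\bt-\tfrac\delta2\bu(\beta)\big)\big\}^2-2\widehat\sigma^2,
\end{equation*}
where $2\widehat\sigma^2$ is the average squared difference between observations at neighboring design points. The estimator $\widehat H_\beta(\delta)$ is \eqref{eq:proxy} with $\widehat\theta$ in place of $\theta$ if $\widehat\theta_\beta(2\delta)\ge\widehat\theta_\beta(\delta)>0$, and is $1$ otherwise. Its uniform error is
\begin{equation*}
\cE(\delta)=\sup_\beta\big|\widehat H_\beta(\delta)-H_\beta(\delta)\big|.
\end{equation*}

As in their work, $\alpha\notin\{0,\pi/2\}$. The number $g=|\cot\alpha|$ is estimated at a spacing $\Delta$ by
\begin{equation*}
\widehat g=\bigg(\frac{\widehat\theta_{\pi/2}(\Delta)}{\widehat\theta_0(\Delta)}\bigg)^{1/(2\widehat{\lH})},\qquad
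2\widehat{\lH}=\min_{\beta\in\{0,\pi/2\}}\log_2\frac{\widehat\theta_\beta(2\Delta)}{\widehat\theta_\beta(\Delta)},
\end{equation*}
with default values when these expressions are undefined. Our proof uses nothing about $\widehat g$ except $\widehat g\ge0$.

\subsection{Identification}\label{sec:ident}

Consider the four $1$-Lipschitz functions
\begin{equation*}
b_1=\operatorname{arccot},\qquad b_2=\pi-b_1,\qquad b_3=\pi/2-b_1,\qquad b_4=\pi/2+b_1.
\end{equation*}
The true candidates $\beta_i=b_i(g)$ lie in $(0,\pi)$, and $\alpha$ is one of them. (This remains so under the alternative convention $g=|\tan\alpha|$.) The estimated candidates are $\widehat\beta_i=b_i(\widehat g)$. Given spacings $\Delta_1,\dots,\Delta_{K_0}$, the estimator $\widehat\alpha$ is any $\widehat\beta_i$ with the largest score
\begin{equation*}
S_i=\frac1{K_0}\sum_{k=1}^{K_0}\widehat H_{\widehat\beta_i}(\Delta_k).
\end{equation*}

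We take the grid such that $\lL=\min_iL_{\beta_i}>0$. By Definition~\ref{def:reg}, there is $\delta_0\in(0,r\wedge1)$ such that, for $0<\delta\le\delta_0$, all points within distance $\delta/2$ of $\widetilde\cT$ lie in $\cT$, and
\begin{equation}\label{eq:delta0}
\bigg|\frac{\sqrt{\theta_{\beta_i}(\delta)}}{\sqrt{L_{\beta_i}}\,\delta^{H_{\beta_i}}}-1\bigg|\le\frac d{32},\qquad i=1,\dots,4.
\end{equation}
Finally, set
\begin{equation*}
\Delta_*=\min_k\Delta_k,\qquad \rho=\Big(\frac{d^2\lL}{2^{12}a}\Big)^{1/(2\lH)}\Delta_*^{d/\lH}.
\end{equation*}

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $2\max_k\Delta_k\le\delta_0$. If $\max_k\cE(\Delta_k)<d/4$ and $|\widehat g-g|\le\rho$, then $|\widehat\alpha-\alpha|\le|\widehat g-g|$. Consequently, for all $N$, $M_0$ and $\eta>0$,
\begin{equation}\label{eq:main}
\PP\big(|\widehat\alpha-\alpha|\ge\eta\big)\le\PP\Big(\max_k\cE(\Delta_k)\ge\frac d4\Big)+\PP\big(|\widehat g-g|\ge\eta\wedge\rho\big).
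\end{equation}
\end{theorem}

\begin{proof}
Fix $i$, an angle $\beta$ with $|\beta-\beta_i|\le\rho$, and $\delta\in[\Delta_*,\delta_0]$. The number $\sqrt{\theta_\beta(\delta)}$ is the $L^2$ norm of an increment of $X$ whose midpoint is drawn uniformly from $\widetilde\cT$, independently of $X$. Turning this increment from $\beta_i$ to $\beta$ moves each endpoint by at most $\delta(\rho\wedge1)<r$. The triangle inequality and (A2) give
\begin{equation*}
\Big|\sqrt{\theta_\beta(\delta)}-\sqrt{\theta_{\beta_i}(\delta)}\Big|
\le2\sqrt a\,(\delta\rho)^{\lH}
=\frac d{32}\sqrt{\lL}\,\delta^{\lH}\Delta_*^d
\le\frac d{32}\sqrt{L_{\beta_i}}\,\delta^{H_{\beta_i}},
\end{equation*}
since $\delta^{\lH}\Delta_*^d\le\delta^{\uH}\le\delta^{H_{\beta_i}}$. By \eqref{eq:delta0}, the ratio of $\sqrt{\theta_\beta(\delta)}$ to $\sqrt{L_{\beta_i}}\,\delta^{H_{\beta_i}}$ is therefore within $d/16$ of $1$. Taking $\delta=\Delta_k$ and $\delta=2\Delta_k$ yields
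\begin{equation}\label{eq:window}
|H_\beta(\Delta_k)-H_{\beta_i}|\le\log_2\frac{1+d/16}{1-d/16}\le\frac d4,
\end{equation}
because $\log_2\frac{1+z}{1-z}\le4z$ on $[0,1/2]$, by convexity.

Now suppose that $\max_k\cE(\Delta_k)<d/4$ and $|\widehat g-g|\le\rho$. Since $|\widehat\beta_i-\beta_i|\le|\widehat g-g|$, the deterministic bound \eqref{eq:window} applies at $\beta=\widehat\beta_i$. Hence $|S_i-H_{\beta_i}|<d/2$ for every $i$. By Lemma~\ref{lem:unique}, $S_i$ lies above $(\lH+\uH)/2$ if $\beta_i=\alpha$, and below it otherwise. The selected index thus has $\beta_i=\alpha$, and $|\widehat\alpha-\alpha|=|\widehat\beta_i-\beta_i|\le|\widehat g-g|$. In particular, $|\widehat\alpha-\alpha|<\eta$ outside the two events on the right of \eqref{eq:main}.
\end{proof}

\subsection{Correction of the original statement}\label{sec:corr}

\citet[Theorem~3.1]{KW} assume independent surfaces and errors, sub-Gaussian moment bounds, and a rate $O(\delta^\zeta)$ in Definition~\ref{def:reg}. Their spacings $\Delta_k$ decrease to zero more slowly than $\Delta$, in the sense that
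\begin{equation}\label{eq:KWcond}
\Delta^{\zeta\wedge d}=o\big(\Delta_k^{d/\lH}\big),\qquad k=1,\dots,K_0.
\end{equation}
For $\eta\gg\Delta^{\zeta\wedge d}$ and large $M_0$, the printed conclusion is
\begin{equation}\label{eq:KW}
\PP\big(|\widehat\alpha-\alpha|\ge2\eta\big)\le\PP\Big(\cE(\Delta)\ge\frac d{8K_0}\Big)+\PP\big(|\widehat g-g|\ge\eta\big)+\PP\big(|\widehat g-g|^{2\lH}\ge\tau\big).
\end{equation}
Here $\tau$ is a positive constant, equal to $\lL d/(4\mathfrak a2^{3-\lH}K_0)$ in their notation. Its value plays no role below.

\begin{corollary}\label{cor:KW}
Assume (A1), (A2) and $\max_k\Delta_k\to0$ as $M_0\to\infty$. For large $M_0$ and every $\eta>0$, inequality \eqref{eq:KW} holds after two amendments:
\begin{enumerate}
\item[(a)] $\cE(\Delta)$ is read as $\max_k\cE(\Delta_k)$, the error at the spacings that enter the scores;
\item[(b)] when $\eta>\rho$, the threshold $\tau$ is replaced by $\rho^{2\lH}=d^2\lL\Delta_*^{2d}/(2^{12}a)$.
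\end{enumerate}
When $\eta\le\rho$, the last term of \eqref{eq:KW} can be deleted.
\end{corollary}

\begin{proof}
Apply \eqref{eq:main}, noting that $d/(8K_0)\le d/4$ and that $\eta\wedge\rho$ equals $\eta$ or $\rho$.
\end{proof}

Condition \eqref{eq:KWcond} says that $\Delta^{\zeta\wedge d}=o(\rho)$. Amendment (b) therefore does not affect the range $\Delta^{\zeta\wedge d}\ll\eta\le\rho$, which contains the finest accuracies in the original statement. Theorem~\ref{thm:main} also improves $2\eta$ to $\eta$, and $d/(8K_0)$ to $d/4$.

\begin{remark}
Theorem~\ref{thm:main} holds for each grid, with its own $\lL$ and $\delta_0$. Corollary~\ref{cor:KW} thus extends to grids that vary with $M_0$, provided the increments stay in $\cT$, $\lL$ stays bounded away from zero, and the convergence in Definition~\ref{def:reg} along each $\beta_i$ is uniform over the grids.
\end{remark}

Neither amendment can be omitted, and the exponent of $\Delta_*$ in $\rho$ cannot be lowered in general. We show this in the noiseless case, which the assumptions of Kassi and Wang expressly allow.

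\begin{proposition}\label{prop:counter}
Take the process of Section~\ref{sec:example}, a regular design, $\sigma=0$, $K_0=1$ and $\Delta_1=s\to0$. Each of the following occurs for a choice of $\zeta,\Delta,M_0,N,\widetilde\cT$ satisfying \eqref{eq:KWcond}.
\begin{enumerate}
\item[(a)] For some $\eta$ with $\Delta^{\zeta\wedge d}\ll\eta\le\rho$, the right side of \eqref{eq:KW} tends to $0$, while the left side stays bounded away from $0$.
\item[(b)] For $\eta=1/10$, the left side of \eqref{eq:KW} tends to $1$. The right side tends to $0$, with either $\cE(\Delta)$ or $\cE(\Delta_1)$ in its first term. Given $\lambda<d/\lH$, one can also arrange that $|\widehat g-g|=o_\PP(s^\lambda)$.
\end{enumerate}
\end{proposition}

The proof is in the appendix.

\section{Conclusion and discussion}

Two choices keep the argument short. The first is to work with $\sqrt{\theta_\beta}$, which is a norm. No square is expanded, so there are no cross terms to estimate and no smoothness of $L_\beta(\bt)$ is required. The second is to compare the estimated candidates directly with the four true ones. Definition~\ref{def:reg} then suffices without a rate, and the bias of $\widehat g$, the exponent $\zeta$ and condition \eqref{eq:KWcond} never enter.

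Like the original theorem, Theorem~\ref{thm:main} reduces the error of $\widehat\alpha$ to those of $\widehat g$ and $\widehat H_\beta$. Bounding these is a separate question, addressed in Propositions~3 and~4 of \citet{KW}, which we neither use nor reprove. Because the reduction is deterministic, it applies unchanged to dependent surfaces, heavy-tailed errors, random designs and other preliminary estimators.

\appendix
\section{Proof of Proposition~\ref{prop:counter}}

Let $\Delta=s^{4/\zeta}$, $M_0=\lceil\Delta^{-4}\rceil^2$ and $\bt_0=(1/2,1/2)^\top$. Since $\Delta^{\zeta\wedge d}=s^4$ and $d/\lH=1/2$, condition \eqref{eq:KWcond} holds and $\rho\asymp s^{1/2}$. The remaining choices are:
\begin{enumerate}
\item[(a)] $\zeta=1/8$, $n=\lfloor s^{-8}\rfloor$, $N=1$ and $\widetilde\cT=\{\bt_0+ln^{-2}\bu(0):1\le l\le n\}$;
\item[(b)] $\zeta\le1/8$ with $1/2-2\zeta>\lambda$, $N=n=\lceil s^{4\zeta-1}\rceil$ and $\widetilde\cT=\{\bt_0\}$.
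\end{enumerate}
Here $\beta_1=\alpha$, and the other true candidates are at least $\pi/10$ away from $\alpha$. So if $\widehat g$ is close enough to $g$ and $S_2>S_1$, then $|\widehat\alpha-\alpha|\ge1/5$.

\paragraph{The preliminary estimators.}
Put $\epsilon_n=\sqrt{\log(1/s)/n}$. We claim that
\begin{equation}\label{eq:unif}
\sup_\beta\big|\widehat\theta_\beta(\delta)/\theta_\beta(\delta)-1\big|=O_\PP(\epsilon_n)
\end{equation}
for $\delta\in\{\Delta,2\Delta\}$, and in case (b) also for $\delta\in\{s,2s\}$.

By \eqref{eq:example}, $\theta_\beta(\delta)\ge\delta^{3/2}\ge\Delta^{3/2}$. Interpolation changes an increment by $O(\Delta^2)$ in $L^2$, and $\EE\widehat\sigma^2=O(\Delta^4)$. Apart from the negligible term $2\widehat\sigma^2$, the estimator $\widehat\theta_\beta(\delta)$ is thus the mean of the squares of $n$ centered, jointly Gaussian variables. Each has variance $\theta_\beta(\delta)\{1+O(\Delta)\}$, uniformly in $\beta$.

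In case (b), these variables are independent. In case (a), any two of them involve increments of each $B_m$ over intervals $I,J$ of length $O(\Delta)$, at a distance of order at least $n^{-2}$. For Hurst index $h\le3/4$, such increments have covariance $\pm h(2h-1)\int_I\int_J|z-z'|^{2h-2}\,dz\,dz'$. Their correlation is therefore $O((\Delta n^2)^{2-2h})=O(1/n)$. By Cauchy--Schwarz, the same bound holds for the increments of $X$.

In both cases, the correlation matrix has bounded row sums. After diagonalization, the mean of squares divided by its expectation is $\sum_{l\le n}w_l\xi_l^2$, with independent standard normal $\xi_l$, $\sum_lw_l=1$ and $0\le w_l\le C/n$. By \citet[Lemma~1]{LM}, for nonnegative weights and $z>0$,
\begin{equation*}
\PP\Big(\Big|\sum_lw_l(\xi_l^2-1)\Big|\ge2\|w\|_2\sqrt z+2\|w\|_\infty z\Big)\le2e^{-z}.
\end{equation*}
As $\beta$ goes around the circle, each of the at most $2n$ endpoints changes its nearest design point $O(\sqrt{M_0})$ times. The number of distinct means is thus polynomial in $1/s$. A union bound, with $z$ a large multiple of $\log(1/s)$, proves \eqref{eq:unif}.

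Since $\theta_\beta(2\delta)\ge2\theta_\beta(\delta)$, with probability tending to one no default value is used at these spacings. Moreover, \eqref{eq:example} gives
\begin{equation}\label{eq:c}
\Delta^{-1}\big(\theta_0(\Delta),\theta_0(2\Delta),\theta_{\pi/2}(\Delta),\theta_{\pi/2}(2\Delta)\big)=\mathbf c+O(s^4),
\end{equation}
where $\mathbf c=(\sin\alpha,2\sin\alpha,\cos\alpha,2\cos\alpha)$. Hence $\cE(\Delta)$ and $|\widehat g-g|$ are $O_\PP(\epsilon_n)$, and in case (b) so is $\cE(s)$.

In case (a), $\epsilon_n=o(s^3)$, and we take $\eta=s^3$. In case (b), $\epsilon_n=o(s^\lambda)$ and $\epsilon_n=o(s^\zeta)$. This proves the assertions about $\widehat g$ and the right side of \eqref{eq:KW}. Both values of $\eta$ also exceed the interpolation bias in \citet[Proposition~3]{KW}, which is $O(\Delta)$ here.

\paragraph{Selection in case (a).}
For $\delta\in\{s,2s\}$, the design points used for the increments in $\widehat\theta_{\widehat\beta_i}(\delta)$ lie within $O_\PP(s^3)$ of $\bt_0\pm\frac\delta2\bu(\beta_i)$. Let $D_i(\delta)$ be the increment of $X$ between these two fixed points. The paths of $X$ are H\"older continuous of order $1/3$, so
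\begin{equation*}
\big\{\widehat\theta_{\widehat\beta_i}(\delta)+2\widehat\sigma^2\big\}^{1/2}=|D_i(\delta)|+O_\PP(s).
\end{equation*}
Now $D_1(\delta)$ is an increment of $B_3$ alone, of order $s^{3/4}$, while $D_2(\delta)$ is an increment of $B_1$, of order $s^{1/2}$, plus $o_\PP(s^{1/2})$. By self-similarity and stationarity of increments, $(S_1,S_2)$ converges in law to $(\psi(R_1),\psi(R_2))$. Here $\psi(R)=\log_2R$ for $R\ge1$ and $\psi(R)=1$ otherwise. The variables $R_1,R_2$ are independent, and each is the absolute ratio of the coordinates of a nondegenerate Gaussian pair. In particular, they have no atoms and are unbounded. Hence $\liminf\PP(S_2>S_1)\ge\PP(\psi(R_2)>\psi(R_1))>0$.

\paragraph{Selection in case (b).}
Let $V$ be the left side of \eqref{eq:c} with $\widehat\theta$ in place of $\theta$. To leading order, the four underlying increments are those of the Brownian motion $B_1$ over concentric intervals of lengths $c_l\Delta$. By Lyapunov's central limit theorem and $\sqrt n\,s^4\to0$, the vector $\sqrt n(V-\mathbf c)$ has a centered normal limit with covariances $2\min(c_l^2,c_m^2)$. This limit is nondegenerate, because the $c_l$ are positive and distinct.

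With probability tending to one, $\widehat g$ equals one of
\begin{equation*}
f_1(V)=(V_3/V_1)^{1/\log_2(V_2/V_1)},\qquad f_2(V)=(V_3/V_1)^{1/\log_2(V_4/V_3)}.
\end{equation*}
Both functions equal $g$ at $\mathbf c$, with $\partial_3f_1(\mathbf c)\ne0$ and $\partial_1f_2(\mathbf c)\ne0$. By the delta method, each $\sqrt n\{f_l(V)-g\}$ has a nondegenerate normal limit. Therefore $1/|\widehat g-g|=O_\PP(\sqrt n)$, and so $1/|\widehat\beta_1-\alpha|=O_\PP(\sqrt n)$.

In the notation of \eqref{eq:example}, for $x>0$,
\begin{equation*}
H_\beta(s)=\frac12+\frac12\log_2\frac{1+2^\zeta p+\sqrt2\,q}{1+p+q},\qquad p=(sx)^\zeta,\quad q=\frac{s^{1/2}y^{3/2}}x.
\end{equation*}
At $\widehat\beta_1$, we have $x\to0$ in probability, so $p=o_\PP(s^\zeta)$, while $q=O_\PP(\sqrt{sn})=O_\PP(s^{2\zeta})$. At $\widehat\beta_2$, $x$ tends to a positive constant, so $p/s^\zeta$ does too, and $q=O_\PP(s^{1/2})$. Since $\cE(s)=o_\PP(s^\zeta)$, there is $\kappa>0$ such that
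\begin{equation*}
S_1=\tfrac12+o_\PP(s^\zeta),\qquad S_2=\tfrac12+\kappa s^\zeta+o_\PP(s^\zeta).
\end{equation*}
Thus $\PP(S_2>S_1)\to1$. \qed

\end{document}
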